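# Detection of Biasing Attacks on Two-Way Observer Networks via $H_\infty$ Synthesis Without a Network LMI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized $H_\infty$ synthesis of biasing attack detectors starts with a linear matrix inequality (LMI) for the entire network, after which each node solves its own Riccati equation. We show that the LMI can be omitted at no cost when all links are two-way, are equally noisy in both directions, and carry the same function of the state. Every attenuation level that a sum of local quadratic storage functions certifies for these detectors is also reached with opposite gains at the two ends of each link and local Riccati equations alone. The plant may vary with time, and the nodes may differ. We then consider identical nodes whose sensors measure multiples of the transmitted function, with disturbances counted separately at each node. Here we find the best certified level exactly. It is within a sharp factor $\sqrt2$ of the optimum over all centralized innovation-driven detectors.

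## I. Introduction

Observers in a network correct one another by exchanging estimates. The same exchange allows an adversary who controls one observer to bias the others. Deghat et al. [2] proposed to expose such attacks with a second layer of filters, which are driven by the innovations of the observers and track the injected signals. Their design conditions are coupled LMIs.

Ugrinovskii [1], using a decoupling method from [3], replaced these conditions by one differential Riccati equation per node. This admits time-varying plants, and it was later extended to attack compensation [4]. A centralized step remains in [1], [3], [4]: the parameters of the Riccati equations must satisfy an LMI involving the whole network. Coupled observer LMIs can also be solved by distributed optimization [5], which keeps the coupled conditions and changes the way they are solved.

This paper asks what the network LMI contributes. We assume that links are two-way, have the same noise level in both directions and share one message matrix. We prove that the LMI can then be dropped without loss. It suffices to let the matrices that weigh the innovations at the two ends of a link satisfy $K_{ji}=-K_{ij}'$. In the scalar case, one node moves toward its neighbour while the neighbour moves away. These *skew* gains match every choice of detector gains certified by a sum of local quadratic forms, including every design from [1] for such a network.

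They can also do strictly better than [1]. For identical nodes with sensors proportional to the message matrix, and with disturbances counted node by node, we obtain exact optimal levels for skew gains, for a class of attractive gains containing those of [1], and for arbitrary centralized detectors. On large one- and two-dimensional periodic lattices with one sensor, skew gains approach the centralized optimum, whereas the level certified by attractive gains can be $\sqrt2$ times larger in the limit. In higher dimensions a gap can persist for skew gains too.

Supply rates that cancel across links go back to Willems [6] and are used for distributed synthesis in [7]. The closest converse result known to us is due to Jokić and Nakić [8], who derive such supply rates from an additive Lyapunov function on acyclic networks. Our result holds on graphs with arbitrary cycles, and it is obtained by redesigning the gains. Asymmetric perturbations of attractive gains are known to benefit vehicle platoons [9]. The role of the grounded Laplacian in $H_\infty$ performance [10] and of lattice dimension in relative estimation [11] is also known.

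Section II describes the network and the attacks, and Section III states the problem. Section IV gives the design and proves that it loses nothing. Section V compares it with centralized detection, and Section VI concludes.

*Notation.* A prime denotes transposition, $\|x\|_X^2=x'Xx$, and $\|\cdot\|_F$ is the Frobenius norm. Inequalities between symmetric matrices refer to the semidefinite order. We write $r_+=\max(r,0)$. Time ranges over $[0,T)$, where $T\le\infty$. Time-varying matrices are measurable and locally bounded, disturbances are locally square integrable, and differential relations hold almost everywhere.

## II. Biasing attacks on observers with two-way links

A plant is observed at $N\ge2$ nodes:
$$
\dot x=A(t)x+B(t)w,\qquad y_i=C_i(t)x+v_i. \tag{1}
$$
The measurement noise has been normalized. The nodes form a connected undirected graph with edge set $\mathcal E$ and neighbourhoods $\mathbf N_i$. Node $i$ receives
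$$
c_{ij}=W\hat x_j+a_{ij}^{-1/2}v_{ij},\qquad j\in\mathbf N_i. \tag{2}
$$
Throughout the paper, $W$ is a constant $p\times n$ matrix of rank $p$, and $a_{ij}=a_{ji}>0$ are constants. The disturbances $v_{ij}$ and $v_{ji}$ are unrelated.

The innovations are $\zeta_i=y_i-C_i\hat x_i$ and $\zeta_{ij}=c_{ij}-W\hat x_i$. An observer subjected to an attack $f_i$ obeys
$$
\dot{\hat x}_i=A\hat x_i+L_i^o\zeta_i+\sum_{j\in\mathbf N_i}L_{ij}^o\zeta_{ij}+F_if_i,
$$
with given gains $L_i^o,L_{ij}^o$. As in [1], [2], an admissible attack has a representation
$$
\dot\epsilon_i=\Omega_i\epsilon_i+\Gamma_i\nu_i,\qquad f_i=\Upsilon_i\epsilon_i-\nu_i,\qquad \nu_i\in L_2 .
$$
An integrator in this model accounts for constant biases.

Put $\chi_i=(x-\hat x_i,\epsilon_i)$ and $d_i=(w,\nu_i)$. Then
$$
\begin{aligned}
\dot\chi_i&=\mathbf A_i\chi_i+\mathbf B_id_i-g_i,\qquad \zeta_i=\mathbf C_i\chi_i+v_i,\\
\zeta_{ij}&=\mathbf W_i\chi_i-\mathbf W_j\chi_j+a_{ij}^{-1/2}v_{ij},
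\end{aligned} \tag{3}
$$
where $g_i=(L_i^o\zeta_i+\sum_jL_{ij}^o\zeta_{ij},\,0)$ is known at node $i$, and
$$
\mathbf A_i=\begin{bmatrix}A&-F_i\Upsilon_i\\0&\Omega_i\end{bmatrix},\quad
\mathbf B_i=\begin{bmatrix}B&F_i\\0&\Gamma_i\end{bmatrix},\quad
\mathbf C_i=[C_i\;\;0],\quad \mathbf W_i=[W\;\;0].
$$

As in [4, Lemma 2], we let $d_i$ and $\chi_i(0)$ range freely and independently at each node. Our guarantees therefore cover a common $w$. Our lower bounds use this freedom and are not claimed for detectors that exploit a common $w$.

## III. Problem Formulation

After collecting gains, the detectors of [1] take the form
$$
\begin{aligned}
\dot{\hat\chi}_i={}&\mathbf A_i\hat\chi_i-g_i+\mathbf L_i(t)(\zeta_i-\mathbf C_i\hat\chi_i)\\
&+\sum_{j\in\mathbf N_i}\mathbf L_{ij}(t)(\zeta_{ij}-\mathbf W_i\hat\chi_i+\mathbf W_j\hat\chi_j),\qquad\hat\chi_i(0)=0,
\end{aligned} \tag{4}
$$
with outputs $\varphi_i=[0\;\;\Upsilon_i]\hat\chi_i$. Let $\lambda_i=\chi_i-\hat\chi_i$ and $s_i=\mathbf W_i\lambda_i$. Then
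$$
\dot\lambda_i=\mathbf A_i\lambda_i+\mathbf B_id_i-\mathbf L_i(\mathbf C_i\lambda_i+v_i)-\sum_{j\in\mathbf N_i}\mathbf L_{ij}(s_i-s_j+a_{ij}^{-1/2}v_{ij}). \tag{5}
$$

Fix performance matrices $E_i$ and weights $\bar X_i>0$, and write
$$
\omega=\sum_i\Big(\|d_i\|^2+\|v_i\|^2+\sum_{j\in\mathbf N_i}\|v_{ij}\|^2\Big).
$$
The detectors have *level* $\gamma>0$ if, for all initial states, all disturbances and all $t<T$,
$$
\sum_i\int_0^t\|E_i\lambda_i\|^2d\tau\le\gamma^2\Big(\sum_i\|\chi_i(0)\|_{\bar X_i}^2+\int_0^t\omega\,d\tau\Big). \tag{6}
$$
For $E_i=I$ or $E_i=[0\;\;\Upsilon_i]$ and finite-energy disturbances, this gives the tracking property $\varphi_i-f_i\in L_2$ required in [1].

A *separable certificate* of level $\gamma$ is a function $V=\sum_i\lambda_i'X_i(t)\lambda_i$, with locally Lipschitz $X_i(t)>0$ and $X_i(0)\le\bar X_i$, such that
$$
\dot V+\gamma^{-2}\sum_i\|E_i\lambda_i\|^2\le\omega \tag{7}
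$$
for all values of the errors and disturbances. Integrating (7) gives (6).

A *centralized detector* is any causal map, linear or not, from all the innovations to estimates of the signals $E_i\chi_i$. Its level is defined by (6), with its own estimation errors on the left. For a special case, stack the signals $\zeta_i$ and $a_{ij}^{1/2}\zeta_{ij}$ as $\zeta=\mathbf H\chi+v$, and consider
$$
\dot{\hat\chi}=\operatorname{diag}(\mathbf A_i)\hat\chi-g+\mathbf L(t)(\zeta-\mathbf H\hat\chi),\qquad\hat\chi(0)=0, \tag{8}
$$
with an unstructured gain $\mathbf L$.

The problem is to reach every level that (4) can attain with a separable certificate, without a network LMI, and to compare the result with centralized detection.

## IV. Design of attack detectors

Given the matrices $X_i$, define $G_{ij}=a_{ij}^{-1}X_i\mathbf L_{ij}$ and
$$
M_i=-\dot X_i-X_i\mathbf A_i-\mathbf A_i'X_i-X_i\mathbf B_i\mathbf B_i'X_i+\mathbf C_i'\mathbf C_i-\gamma^{-2}E_i'E_i, \tag{9}
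$$
$$
Q_G(\lambda)=\sum_i\lambda_i'M_i\lambda_i+\sum_i\sum_{j\in\mathbf N_i}a_{ij}\big[2\lambda_i'G_{ij}(s_i-s_j)-\|G_{ij}'\lambda_i\|^2\big]. \tag{10}
$$
Substitute (5) into (7) and complete the squares in the disturbances. This shows that (7) is equivalent to
$$
Q_G(\lambda)\ge\sum_i\|(\mathbf C_i-\mathbf L_i'X_i)\lambda_i\|^2\qquad\text{for all }\lambda. \tag{11}
$$

The design in [1, Theorem 1] is a special case. It has $E_i=I$, $\mathbf L_i=X_i^{-1}\mathbf C_i'$ and
$$
G_{ij}=\mathbf W_i'(I+a_{ij}Z_{ij})^{-1},\qquad Z_{ij}>0. \tag{12}
$$
Its Riccati equations fix each $M_i$ at a constant value, and its LMIs state that $Q_G$ is positive definite.

Call a family $K$ of $p\times p$ matrices *skew* if $K_{ji}=-K_{ij}'$ on every edge. Define
$$
S_i(K)=\sum_{j\in\mathbf N_i}a_{ij}(K_{ij}+K_{ij}'-K_{ij}K_{ij}').
$$
For a skew family, $s_i'K_{ij}s_j+s_j'K_{ji}s_i=0$. Hence the choice $G_{ij}=\mathbf W_i'K_{ij}$ gives
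$$
Q_G(\lambda)=\sum_i\lambda_i'\big(M_i+\mathbf W_i'S_i(K)\mathbf W_i\big)\lambda_i. \tag{13}
$$
Skewness also implies
$$
\sum_i\operatorname{tr}S_i(K)=-\sum_i\sum_{j\in\mathbf N_i}a_{ij}\|K_{ij}\|_F^2\le0. \tag{14}
$$

**Theorem 1.** *Let $K(t)$ be skew, and put*
$$
\Pi_i=\mathbf C_i'\mathbf C_i+\mathbf W_i'S_i(K)\mathbf W_i-\gamma^{-2}E_i'E_i .
$$
*Suppose that each equation*
$$
\dot Y_i=\mathbf A_iY_i+Y_i\mathbf A_i'-Y_i\Pi_iY_i+\mathbf B_i\mathbf B_i',\qquad Y_i(0)=\bar X_i^{-1}, \tag{15}
$$
*has a positive definite solution on $[0,T)$. Then the detectors (4) with*
$$
\mathbf L_i=Y_i\mathbf C_i',\qquad\mathbf L_{ij}=a_{ij}Y_i\mathbf W_i'K_{ij} \tag{16}
$$
*have a separable certificate of level $\gamma$. If also $T=\infty$, $E_i=I$ and $\alpha_1I\le Y_i\le\alpha_2I$ for some $\alpha_1,\alpha_2>0$, the unforced system (5) is exponentially stable.*

*Proof.* For $X_i=Y_i^{-1}$, equation (15) reads $M_i=-\mathbf W_i'S_i(K)\mathbf W_i$. By (13) and (16), both sides of (11) vanish. Under the additional assumptions, (7) gives $\dot V\le-\alpha_1\gamma^{-2}V$ in the unforced system, and $\|\lambda\|^2\le\alpha_2V$. ∎

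The main result is the converse.

**Theorem 2.** *Consider any network of the form described in Section II.*

*(i) Suppose that the detectors (4), with arbitrary gains, have a separable certificate $(X_i)$ of level $\gamma$. Then there is a skew family $K(t)$ for which all equations (15), with the same $\gamma$, have solutions $0<Y_i\le X_i^{-1}$ on $[0,T)$. The gains (16) with $X_i^{-1}$ in place of $Y_i$ admit the original certificate. If the $M_i$ are constant, as they are in [1], then $K$ can be taken constant.*

*(ii) Suppose that a centralized detector of the form (8) has a separable certificate of level $\gamma$. Then there is a skew family for which all equations (15) have positive definite solutions on $[0,T)$ at level $\sqrt2\,\gamma$.*

The proof uses two lemmas. The first is a standard completion of squares; cf. [12]. For a system $\dot\lambda=\mathbf A\lambda+\mathbf Bd$, a weight $\bar X>0$ and a symmetric matrix $\Pi(t)$, let
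$$
J_t^\Pi=\|\lambda(0)\|_{\bar X}^2+\int_0^t(\|d\|^2+\lambda'\Pi\lambda)\,d\tau.
$$

**Lemma 1.** *Let $Y$ solve (15) with these data. As long as $Y$ exists, it is positive definite and*
$$
\min\{J_t^\Pi:\lambda(t)=\xi\}=\xi'Y(t)^{-1}\xi. \tag{17}
$$
*It exists on $[0,T)$ if for each $t_1<T$ there is $\kappa>0$ such that $J_t^\Pi\ge\kappa\|\lambda(t)\|^2$ for all trajectories and all $t\le t_1$. In particular, it suffices that $J_t^\Pi\ge\varepsilon J_t^0$ for a fixed $\varepsilon>0$.*

*Proof.* Equation (15) is a Lyapunov equation with state matrix $\mathbf A-\frac12Y\Pi$, so $Y>0$. Differentiating $\lambda'Y^{-1}\lambda$ gives
$$
J_t^\Pi=\lambda(t)'Y(t)^{-1}\lambda(t)+\int_0^t\|d-\mathbf B'Y^{-1}\lambda\|^2d\tau .
$$
Setting $d=\mathbf B'Y^{-1}\lambda$ and solving backward from $\xi$ proves (17). The hypothesis now yields $Y\le\kappa^{-1}I$, which excludes escape up to $t_1$. Finally, on a compact interval $\|\lambda(t)\|^2$ is at most a constant times $J_t^0$. ∎

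The second lemma removes the coupling. Its proof uses a matrix version of the integral that establishes positivity of Cauchy matrices [13].

**Lemma 2.** *Let $M_i$ be constant symmetric matrices. Suppose that one of the following holds:*

*(a) $Q_G\ge0$ for some matrices $G_{ij}$;*

*(b) $\sum_i\lambda_i'M_i\lambda_i+\sum_{\{i,j\}\in\mathcal E}a_{ij}\|s_i-s_j\|^2\ge0$ for all $\lambda$.*

*Then some skew family satisfies*
$$
M_i+\mathbf W_i'S_i(K)\mathbf W_i\ge0,\qquad i=1,\dots,N. \tag{18}
$$

*Proof.* Define
$$
h(P,K)=\sum_i\operatorname{tr}P_i\big(M_i+\mathbf W_i'S_i(K)\mathbf W_i\big).
$$
We first show that for every tuple of matrices $P_i>0$ there is a skew $K$ with $h(P,K)\ge0$.

*Step 1: a joint distribution of the errors.* Put $\Sigma_i=\mathbf W_iP_i\mathbf W_i'>0$ and, for all $i,j$,
$$
\Sigma_{ij}=2\int_0^\infty e^{-\tau\Sigma_i^{-1}}e^{-\tau\Sigma_j^{-1}}d\tau .
$$
The block matrix $[\Sigma_{ij}]$ is a Gram matrix, hence positive semidefinite, and $\Sigma_{ii}=\Sigma_i$. Integrating the derivative of the integrand gives
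$$
\Sigma_i^{-1}\Sigma_{ij}+\Sigma_{ij}\Sigma_j^{-1}=2I.
$$
Since $\Sigma_{ji}=\Sigma_{ij}'$, this identity says that the family
$$
K_{ij}=I-\Sigma_i^{-1}\Sigma_{ij} \tag{19}
$$
is skew.

Let $(s_1,\dots,s_N)$ be a centred Gaussian vector with covariance $[\Sigma_{ij}]$. Let $r_i$ be centred Gaussian vectors, independent of it and of each other, with covariances $P_i-P_i\mathbf W_i'\Sigma_i^{-1}\mathbf W_iP_i\ge0$. Set
$$
\lambda_i=P_i\mathbf W_i'\Sigma_i^{-1}s_i+r_i. \tag{20}
$$
Then $\lambda_i$ has covariance $P_i$. Also $\mathbf W_ir_i=0$ almost surely, so $\mathbf W_i\lambda_i=s_i$. Therefore
$$
\mathbb E[s_i-s_j\mid\lambda_i]=(I-\Sigma_{ji}\Sigma_i^{-1})s_i=K_{ij}'s_i .
$$
For any $G_{ij}$, the bracket in (10) thus has expectation
$$
\mathbb E\|K_{ij}'s_i\|^2-\mathbb E\|G_{ij}'\lambda_i-K_{ij}'s_i\|^2 .
$$
This is largest at $G_{ij}=\mathbf W_i'K_{ij}$. By (13), for every $G$,
$$
\mathbb E\,Q_G(\lambda)\le h(P,K)=\sum_i\operatorname{tr}P_iM_i+\sum_i\sum_{j\in\mathbf N_i}a_{ij}\operatorname{tr}K_{ij}'\Sigma_iK_{ij}. \tag{21}
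$$
Under (a), it follows that $h(P,K)\ge0$.

*Step 2: case (b).* Let $\xi_k$ and $\eta_l$ be orthonormal eigenbases of $\Sigma_i$ and $\Sigma_j$, with eigenvalues $\alpha_k$ and $\beta_l$. From (19),
$$
\xi_k'K_{ij}\eta_l=\frac{\alpha_k-\beta_l}{\alpha_k+\beta_l}\,\xi_k'\eta_l .
$$
The two traces in (21) that belong to the edge $\{i,j\}$ add up to
$$
\sum_{k,l}\frac{(\alpha_k-\beta_l)^2}{\alpha_k+\beta_l}(\xi_k'\eta_l)^2
\ge\sum_{k,l}(\sqrt{\alpha_k}-\sqrt{\beta_l})^2(\xi_k'\eta_l)^2
=\|\Sigma_i^{1/2}-\Sigma_j^{1/2}\|_F^2 .
$$
Now use (20) with $s_i=\Sigma_i^{1/2}\vartheta$, where $\vartheta$ is a single standard Gaussian vector. The expectation of (b) is
$$
\sum_i\operatorname{tr}P_iM_i+\sum_{\mathcal E}a_{ij}\|\Sigma_i^{1/2}-\Sigma_j^{1/2}\|_F^2\ge0 .
$$
Hence $h(P,K)\ge0$ in this case as well.

*Step 3: one family for all $P$.* Let $\mathcal D$ be the set of tuples of symmetric matrices for which (18) has a skew solution. It contains zero, and it is convex because $S_i$ is matrix concave. It is also closed. Indeed, if the tuples are bounded, (18) bounds each $S_i(K)$ from below, since $\mathbf W_i$ has full row rank. Then (14) bounds $K$, and we can pass to a convergent subsequence.

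Suppose $(M_i)\notin\mathcal D$. Strict separation gives symmetric matrices $P_i$ and $\beta>0$ such that
$$
\sum_i\operatorname{tr}P_i(M_i-\tilde M_i)\le-\beta\qquad\text{for all }(\tilde M_i)\in\mathcal D .
$$
Adding positive semidefinite matrices preserves membership in $\mathcal D$, so $P_i\ge0$. Taking $\tilde M_i=-\mathbf W_i'S_i(K)\mathbf W_i$ gives $h(P,K)\le-\beta$ for every skew $K$.

Choose $P_i^0>0$ with $\mathbf W_iP_i^0\mathbf W_i'=I$. By (14),
$$
h(P+\varepsilon P^0,K)\le-\beta+\varepsilon\sum_i\operatorname{tr}P_i^0M_i
$$
for every skew $K$. The right side is negative for small $\varepsilon>0$, contrary to Steps 1 and 2. ∎

*Proof of Theorem 2.* (i) By (11), condition (a) holds at almost every $t$. Among the skew solutions of (18), choose the unique one minimizing $\sum a_{ij}\|K_{ij}\|_F^2$. The minimum value is lower semicontinuous in $(M_i)$, by the compactness argument in Step 3. The minimizer therefore has a Borel graph and is a Borel function of $(M_i)$. The same argument bounds it on bounded sets. Thus $K(t)$ is measurable and locally bounded, and it is constant if the $M_i$ are. By (13) and (18), the gains (16) formed with $X_i^{-1}$ satisfy (11).

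Along any trajectory of $\dot\lambda=\mathbf A_i\lambda+\mathbf B_id$, definition (9) gives
$$
\|\lambda(t)\|_{X_i(t)}^2+\int_0^t\lambda'M_i\lambda\,d\tau
\le\|\lambda(0)\|_{\bar X_i}^2+\int_0^t\big(\|d\|^2+\|\mathbf C_i\lambda\|^2-\gamma^{-2}\|E_i\lambda\|^2\big)d\tau. \tag{22}
$$
Together with (18), this yields $J_t^{\Pi_i}\ge\|\lambda(t)\|_{X_i(t)}^2$. Lemma 1 shows that $Y_i$ exists and that $Y_i^{-1}\ge X_i$.

(ii) In (7), take $v=-\mathbf H\lambda$, which cancels the correction term of (8), and take $d_i=\mathbf B_i'X_i\lambda_i$. We obtain
$$
\sum_i\lambda_i'M_i\lambda_i+2\sum_{\mathcal E}a_{ij}\|s_i-s_j\|^2\ge0 .
$$
Replacing $X_i$ by $X_i/2$ and $\gamma$ by $\sqrt2\gamma$ in (9) produces matrices no smaller than $M_i/2$. They satisfy (b), and the argument in (i) applies. ∎

Any skew family for which (15) is solvable gives a valid design. Under the next assumption, such a family can be found by exchanges between neighbours.

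**Corollary 1.** *Let $E_i=I$, and suppose that some constant skew family makes all equations (15) solvable at level $\gamma$. Let $\mathcal K_i$ be the set of constant tuples $(K_{ij})_{j\in\mathbf N_i}$ for which $J_t^{\Pi_i}\ge0$ on all trajectories and for all $t<T$. Starting from any family, repeat these steps:*

1. *Each node projects its tuple onto $\mathcal K_i$ in the Frobenius norm.*
2. *All $K_{ij}$ are simultaneously replaced by $\frac12(K_{ij}-K_{ji}')$.*

*For each $\bar\gamma>\gamma$, every sufficiently late iterate makes all equations (15) solvable at level $\bar\gamma$.*

*Proof.* The set $\mathcal K_i$ depends only on the data of node $i$. It is closed and convex because $S_i$ is continuous and matrix concave. The second step is the orthogonal projection onto the skew families, which meet $\prod_i\mathcal K_i$ by (17). In finite dimensions, alternating projections onto two intersecting closed convex sets converge to a common point [14].

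For late iterates, $\Pi_i$ at level $\bar\gamma$ therefore exceeds its value at the limit point and level $\gamma$ by at least $\kappa I$, for some $\kappa>0$. Thus $J_t^{\Pi_i}\ge\kappa\int_0^t\|\lambda\|^2$. Also $J_t^{\Pi_i}\ge J_t^0-c\int_0^t\|\lambda\|^2$ for some $c>0$. Combining these gives $J_t^{\Pi_i}\ge\frac{\kappa}{\kappa+c}J_t^0$, and Lemma 1 applies. ∎

**Remark 1.** With one-way links, the inequality $Q_G\ge0$ cannot in general be split over the links, even after changing $G$. Let $p$ be a power of two, let $\mathbf W_i=I_p$, and let each of $p$ receivers $i$ listen to each of $p$ senders $j$ with weight $a$. Let $b_j$ be the standard basis and $h_i$ an orthonormal basis with entries $\pm p^{-1/2}$. Take
$$
M_j=b_jb_j',\qquad M_i=-\theta h_ih_i',\qquad G_{ij}=a^{-1}h_ih_i'b_jb_j'.
$$
With $y=\sum_jb_jb_j'\lambda_j$,
$$
Q_G=\sum_i\big[(h_i'(\lambda_i-y))^2+(1-\theta-a^{-1})(h_i'\lambda_i)^2\big],
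$$
which is nonnegative for $\theta\le1-a^{-1}$.

Suppose instead that, for some gains, each link term is bounded below by $\lambda_i'\Theta_{ij}\lambda_i-\lambda_j'\Psi_{ij}\lambda_j$, and each node's total is nonnegative. Testing $\lambda_i=0$ and $\lambda_i=\lambda_j$ gives $\Psi_{ij}\ge0$ and $\Theta_{ij}\le\Psi_{ij}$. The senders require $\Psi_{ij}=\psi_{ij}b_jb_j'$ with $\sum_i\psi_{ij}\le1$. The receivers require $\sum_j\psi_{ij}\ge p\theta$. Hence $\theta\le1/p$.

## V. Comparison with centralized detectors

We now remove all structural restrictions on the centralized detector. Call the network *homogeneous* if all nodes share $\mathbf A(t),\mathbf B(t),\mathbf W,E,\bar X$, and $C_i=\sqrt{m_i}\,W$ with constants $m_i\ge0$, not all zero. A node with $m_i=0$ has no sensor.

Define three infima of levels, with values in $[0,\infty]$:

- $\gamma_c$, over all centralized detectors;
- $\gamma_s$, over detectors (4) with a separable certificate of that level;
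- $\gamma_a$, over those that in addition are *attractive*, meaning that $G_{ij}=\mathbf W'K_{ij}$ with $K_{ij}+K_{ij}'\ge0$.

By Theorems 1 and 2, $\gamma_s$ is the optimal level of the skew design. By (12), every level certified by [1] is at least $\gamma_a$.

For $\mu>0$, put $\Pi(\mu,\gamma)=\mu\mathbf W'\mathbf W-\gamma^{-2}E'E$ and
$$
\gamma_*(\mu)=\inf\{\gamma>0:\ J_t^{\Pi(\mu,\gamma)}\ge0\text{ for all trajectories and all }t<T\}.
$$
This function describes a single node with a sensor of strength $\mu$. It is nonincreasing, and multiplying the defining inequality by $\theta$ gives
$$
\gamma_*(\theta\mu)\le\theta^{-1/2}\gamma_*(\mu),\qquad0<\theta\le1. \tag{23}
$$

The graph enters through three numbers. Each minimum below is over unit vectors $u\in\mathbf R^N$ with nonnegative entries, and $0/0=0$:
$$
\begin{aligned}
\mu_a&=\min_u\Big[\sum_im_iu_i^2+\sum_{\mathcal E}a_{ij}(u_i-u_j)^2\Big],\\
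\mu_s&=\min_u\Big[\sum_im_iu_i^2+\sum_{\mathcal E}a_{ij}\frac{(u_i^2-u_j^2)^2}{u_i^2+u_j^2}\Big],\\
\mu_c&=\min_u\Big[\sum_im_iu_i^2+2\sum_{\mathcal E}a_{ij}(u_i-u_j)^2\Big].
\end{aligned}
$$
Let $\mathcal M=\operatorname{diag}(m_i)$ and let $\mathcal L$ be the weighted Laplacian. Then $\mu_a$ and $\mu_c$ are the least eigenvalues of $\mathcal M+\mathcal L$ and $\mathcal M+2\mathcal L$. Both are positive and have positive eigenvectors, by connectedness and the Perron–Frobenius theorem. The edge term in $\mu_s$ is known in information theory as triangular discrimination [15]. It satisfies
$$
(u_i-u_j)^2\le\frac{(u_i^2-u_j^2)^2}{u_i^2+u_j^2}=2(u_i-u_j)^2-\frac{(u_i-u_j)^4}{u_i^2+u_j^2}. \tag{24}
$$

**Theorem 3.** *For every homogeneous network,*
$$
\gamma_c=\gamma_*(\mu_c),\qquad\gamma_s=\gamma_*(\mu_s),\qquad\gamma_a=\gamma_*(\mu_a).
$$
*Consequently $\gamma_c\le\gamma_s\le\gamma_a\le\sqrt2\,\gamma_c$. One constant skew family $K_{ij}=k_{ij}I$, depending only on $(a_{ij})$ and $(m_i)$, achieves every level above $\gamma_s$ for all plants, attack models and horizons.*

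*Proof.* If $\gamma>\gamma_1>\gamma_*(\mu)$, then $J_t^{\Pi(\mu,\gamma)}\ge(1-\gamma_1^2/\gamma^2)J_t^0$. By Lemma 1, equation (15) is then solvable for every $\Pi\ge\Pi(\mu,\gamma)$. We use this in all three upper bounds.

*Centralized detectors.* By (6), applied to zero initial states and disturbances, a detector of finite level returns zero when all innovations vanish. Let $u$ be a unit eigenvector for $\mu_c$. Given a trajectory $(\lambda,d)$ of one node, take $\chi_i=u_i\lambda$, $d_i=u_id$ and $v=-\mathbf H\chi$. This solves (3) with zero innovations. Since
$$
\mathbf H'\mathbf H=(\mathcal M+2\mathcal L)\otimes\mathbf W'\mathbf W,
$$
inequality (6) becomes $J_t^{\Pi(\mu_c,\gamma)}\ge0$. Thus $\gamma_c\ge\gamma_*(\mu_c)$.

For $\gamma>\gamma_*(\mu_c)$, let $Y$ solve (15) with $\Pi=\Pi(\mu_c,\gamma)$, and use $\mathbf L=(I\otimes Y)\mathbf H'$ in (8). For the stacked error and $V=\lambda'(I\otimes Y^{-1})\lambda$, completion of squares gives
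$$
\dot V\le\lambda'(I\otimes\Pi)\lambda-\|\mathbf H\lambda\|^2+\omega\le-\gamma^{-2}\sum_i\|E\lambda_i\|^2+\omega .
$$

*Separable certificates.* Let $q$ range over probability vectors and let $k_{ij}=-k_{ji}\in[-1,1]$. The function
$$
\sum_iq_i\Big[m_i+\sum_{j\in\mathbf N_i}a_{ij}(2k_{ij}-k_{ij}^2)\Big]
=\sum_im_iq_i+\sum_{\mathcal E}a_{ij}\big[2k_{ij}(q_i-q_j)-k_{ij}^2(q_i+q_j)\big]
$$
is linear in $q$ and concave in $k$. Its maximum in $k$ is attained at $k_{ij}=(q_i-q_j)/(q_i+q_j)$, so its minimax value is $\mu_s$. By the minimax theorem, some $k$ makes every bracket on the left at least $\mu_s$. For $K_{ij}=k_{ij}I$ we get $\Pi_i\ge\Pi(\mu_s,\gamma)$. Theorem 1 then gives every level above $\gamma_*(\mu_s)$.

Conversely, suppose a separable certificate has level $\gamma$. By Theorem 2 and (17), some skew $K(t)$ makes every $J_t^{\Pi_i}$ nonnegative. For a unit vector $s$, the contribution of an edge to $s'\sum_iq_iS_i(K)s$, divided by $a_{ij}$, is
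$$
2(q_i-q_j)s'K_{ij}s-q_i\|K_{ij}'s\|^2-q_j\|K_{ij}s\|^2\le\frac{(q_i-q_j)^2}{q_i+q_j},
$$
because both norms are at least $|s'K_{ij}s|$. For the minimizing $q$ it follows that $\sum_iq_i\Pi_i\le\Pi(\mu_s,\gamma)$. Hence $\gamma\ge\gamma_*(\mu_s)$.

*Attractive gains.* Let $u$ be the positive unit eigenvector for $\mu_a$. Substitute $\lambda_i=u_i\lambda$ into (10), and write $s=\mathbf W\lambda$. For attractive gains, the bracket is nonpositive if $u_i\le u_j$, and it is at most $(u_i-u_j)^2\|s\|^2$ otherwise. So (11) implies
$$
\sum_iu_i^2M_i+(u'\mathcal Lu)\,\mathbf W'\mathbf W\ge0 .
$$
Adding the inequalities (22) with weights $u_i^2$ gives $J_t^{\Pi(\mu_a,\gamma)}\ge0$. Thus $\gamma_a\ge\gamma_*(\mu_a)$.

For $\gamma>\gamma_*(\mu_a)$, let $Y$ solve (15) with $\Pi(\mu_a,\gamma)$. Use (16) with $Y_i=Y$ and $K_{ij}=(1-u_j/u_i)_+I$. For $X_i=Y^{-1}$ we have $M_i=(m_i-\mu_a)\mathbf W'\mathbf W$. Since
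$$
2s_i's_j\le\frac{u_j}{u_i}\|s_i\|^2+\frac{u_i}{u_j}\|s_j\|^2,
$$
the two brackets of an edge in (10) add up to at least $(1-u_j/u_i)\|s_i\|^2+(1-u_i/u_j)\|s_j\|^2$. The eigenvalue equation now gives
$$
Q_G\ge\sum_i\Big[m_i-\mu_a+\sum_{j\in\mathbf N_i}a_{ij}(1-u_j/u_i)\Big]\|s_i\|^2=0,
$$
so (11) holds.

Finally, (24) gives $\mu_c/2\le\mu_a\le\mu_s\le\mu_c$. The comparison of levels follows from (23). ∎

**Example 1.** Let $A=-1$, $B=0$, $F_i=W=\Upsilon_i=1$, $\Omega_i=0$, $\Gamma_i=-1$, $E=\bar X=I$ and $T=\infty$. We claim that
$$
\gamma_*(\mu)=\sqrt{2/\mu},\qquad0<\mu\le1/2. \tag{25}
$$
Write $\lambda=(z,\delta)$, so that $\dot z=-z-\delta+\nu$ and $\dot\delta=-\nu$. The constant trajectory $z=-\delta=1$ forces $\gamma^{-2}\le\mu/2$.

Conversely, $z+\delta=\xi e^{-\tau}$ with $\xi=z(0)+\delta(0)$. Also $|\delta(\tau)|\le|\delta(0)|+\sqrt\tau\,\|\nu\|_2$, where the norm is that of $L_2[0,t]$ and $\tau\le t$. Hence
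$$
\int_0^t(\delta^2-z^2)d\tau\le2|\xi|\big(|\delta(0)|+\|\nu\|_2\big)\le4\big(\|\lambda(0)\|^2+\|\nu\|_2^2\big).
$$
This gives $J_t^{\Pi(\mu,\gamma)}\ge0$ at $\gamma^{-2}=\mu/2$, proving (25).

Now take two nodes with $a_{12}=1/4$, $m_2=0$ and $m_1\to\infty$. Then $\mu_c\uparrow1/2$ while $\mu_s\le1/4$, so $\gamma_s/\gamma_c\to\sqrt2$. The constant in Theorem 3 is therefore sharp. So is the constant in Theorem 2(ii), since the centralized detector constructed above has a separable certificate.

On large networks with few sensors, the two kinds of gains behave differently.

**Theorem 4.** *(i) For a homogeneous network, let $b$ be the least nonzero number among the $a_{ij}$ and $m_i$, and put $\rho=N\mu_c/b$. If $\rho<1$, then*
$$
\mu_s\ge(1-\rho^{1/3})^3\mu_c,\qquad\mu_a\le\frac{\mu_c}{2(1-\rho^{1/2})^2}.
$$
*In particular, $\gamma_s\le(1-\rho^{1/3})^{-3/2}\gamma_c$.*

*(ii) Consider the periodic lattice $(\mathbb Z/\ell\mathbb Z)^D$, $\ell\ge3$, with $a_{ij}=1$ and a single sensor $m_o=1$. If $D\le2$, then $\mu_s/\mu_c\to1$ and $\mu_a/\mu_c\to1/2$ as $\ell\to\infty$. If $D\ge3$, then $\mu_s/\mu_c\le1-\kappa_D$ for some $\kappa_D>0$ independent of $\ell$.*

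*Proof.* (i) Let $u$ attain $\mu_s$. By (24), every edge satisfies $(u_i-u_j)^2\le\mu_s/b\le\rho/N$. Put $\tilde u_i=(u_i-\rho^{1/3}N^{-1/2})_+$. Then $\|\tilde u\|\ge1-\rho^{1/3}$.

On an edge with $\tilde u_i\ne\tilde u_j$ we have $u_i^2+u_j^2\ge\rho^{2/3}/N$. By (24), its term in $\mu_s$ is at least $a_{ij}(2-\rho^{1/3})(\tilde u_i-\tilde u_j)^2$. Consequently
$$
\mu_s\ge(1-\rho^{1/3})\,\tilde u'(\mathcal M+2\mathcal L)\tilde u\ge(1-\rho^{1/3})^3\mu_c .
$$
The bound on $\gamma_s$ follows from (23).

Next let $u$ attain $\mu_c$. At every sensor, $u_i^2\le\rho/N$. The vector $\tilde u_i=(u_i-(\rho/N)^{1/2})_+$ vanishes at the sensors and has norm at least $1-\rho^{1/2}$. Hence
$$
(1-\rho^{1/2})^2\mu_a\le\tilde u'\mathcal L\tilde u\le\mu_c/2 .
$$

(ii) For $D\le2$, let $r=\lfloor\sqrt\ell\rfloor$ and use the test vector
$$
u_i=\min\Big\{1,\frac{\log(1+\operatorname{dist}(i,o))}{\log(1+r)}\Big\}.
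$$
There are $O(k+1)$ edges between distances $k$ and $k+1$ from $o$. Thus $u'\mathcal Lu=O(1/\log\ell)$, while $u_o=0$ and $\|u\|^2\ge N-(2r+1)^D$. It follows that $\rho\to0$. Part (i) and $\mu_c/2\le\mu_a\le\mu_s\le\mu_c$ give both limits.

For $D\ge3$ there is a constant $R$, depending only on $D$, such that
$$
(u_i-u_o)^2\le R\,u'\mathcal Lu\qquad\text{for all }u\text{ and }i.
$$
This is the classical bound on effective resistance. Indeed, the Fourier mode with index $k$, where $|k_1|,\dots,|k_D|\le\ell/2$, has eigenvalue at least $16\|k\|^2/\ell^2$. The Cauchy–Schwarz inequality then gives the constant $\frac14\ell^{2-D}\sum_{k\ne0}\|k\|^{-2}$, which is bounded in $\ell$.

Let $u$ be the positive unit eigenvector for $\mu_c$. Then
$$
\max_iu_i^2\le(1+R/2)(u_o^2+2u'\mathcal Lu)=(1+R/2)\mu_c .
$$
Summing the eigenvalue equations gives $u_o=\mu_c\sum_iu_i\ge\mu_c/\max_iu_i$. Therefore $u_o^2\ge\mu_c/(1+R/2)$.

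Since $\mu_c\le1/N\le1/2$, the equation at $o$ yields
$$
2\sum_{j\in\mathbf N_o}(u_j-u_o)=(1-\mu_c)u_o\ge u_o/2 .
$$
Some neighbour thus has $u_j=(1+y)u_o$ with $y\ge1/(8D)$. Using $u$ as a test vector for $\mu_s$ and applying (24), we obtain
$$
\mu_s\le\mu_c-u_o^2\,\frac{y^4}{1+(1+y)^2}.
$$
The fraction increases with $y>0$, and the claim follows. ∎

Thus in dimensions one and two the skew design is asymptotically optimal among all centralized detectors, uniformly over homogeneous plant and attack models. For the model of Example 1, $\gamma_a/\gamma_c\to\sqrt2$ in these dimensions, and $\gamma_s/\gamma_c$ stays bounded away from one in each higher dimension. Note that $\gamma_a$ and $\gamma_s$ are certified levels. A particular detector may perform better than its certificate shows, though never better than $\gamma_c$.

**Remark 2.** The bound $\gamma_s\le\sqrt2\gamma_c$ fails for arbitrary sensors. Take two nodes without attack states, with $B=0$, $E_i=I$ and $T=\infty$. Let $x=(x^1,x^2)$ consist of two planar vectors rotating at unit speed in opposite directions. Node 1 measures $x^2$, node 2 measures $x^1$, and $Wx=x^1+x^2$. System (3) is observable, so $\gamma_c<\infty$.

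A separable certificate would make both functionals $J_t^{\Pi_i}$ nonnegative for some skew family, by Theorem 2. At each node, evaluate its functional on two orthonormal free trajectories that its sensor does not see, and add the four results. By (14), the sum is at most a constant minus $4t/\gamma^2$. Hence $\gamma_s=\infty$.

## VI. Conclusion

On two-way networks with a common message matrix and equal noise levels in both directions, the network LMI in decentralized attack detector synthesis is unnecessary. Skew link gains and local Riccati equations reach every level that a separable quadratic storage function certifies for these detectors. For homogeneous networks with disturbances counted separately at each node, the optimal certified level is determined by one number computed from the weighted graph and the sensor strengths. It lies within a sharp factor $\sqrt2$ of the centralized optimum. Remarks 1 and 2 show that these conclusions do not extend unchanged to one-way links and to arbitrary sensors, respectively.
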